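# Sharp grid sizes and convergence rates for approximate nonparametric maximum likelihood estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kiefer–Wolfowitz nonparametric maximum likelihood estimator (NPMLE) for a normal location mixture is usually computed on a grid of $K+1$ equally spaced points. Existing guarantees for this approximation require roughly $N^{1/2}$ points, where $N$ is the sample size. We determine how many are needed when the mixing distribution has compact support. First, we show that for every $K$ the worst-case squared Hellinger risk has exact order $\log N/(N\log\log N)+\min\{1,(\log N)^2/K^4\}$. The minimax rate is therefore attained if and only if $K$ is at least of order $(N\log N\log\log N)^{1/4}$. Second, we bound the grid size needed at each individual mixing distribution, from above and below, through a polynomial Markov inequality. For a mixing density bounded above and below on an interval, the necessary and sufficient order is only $(\log N)^{5/2}/(\log\log N)^2$.

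## 1. Introduction

Many empirical Bayes procedures begin by estimating a prior from a large number of parallel observations. In the basic model, $X_j=\mu_j+Z_j$ for $1\le j\le N$, where $Z_j\sim N(0,1)$ and $\mu_j\sim F_0$ are independent and $F_0$ is unknown. Write $\phi$ for the standard normal density and $p_G(x)=\int\phi(x-\mu)\,dG(\mu)$. The NPMLE $\hat F$ of Kiefer and Wolfowitz [14] maximizes $\sum_j\log p_G(X_j)$ over all distributions $G$.

Koenker and Mizera [15] made this estimator practical by restricting $G$ to a grid of $K+1$ points. Dicker and Zhao [4, Theorem 1] proved that if $F_0$ has compact support and $K=\lfloor N^{1/2}\rfloor$, the resulting density has Hellinger error $O_P(\log N/N^{1/2})$. Their theorem leaves open whether so many points are necessary, and how the error depends on $K$ and $F_0$.

This paper has two main parts. First, we find the order of the worst-case risk for every $K$. The correct exponent for the grid size is $1/4$, and at the critical size the estimator is minimax rate optimal, with no logarithmic loss. Second, we study each fixed $F_0$. The required grid size ranges from polylogarithmic to polynomial in $N$, and we identify it up to a constant for two natural classes.

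Section 2 describes the estimator and earlier work on the grid. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2. The approximate NPMLE and its grid

The NPMLE is supported in the range $[X^{(1)},X^{(N)}]$ of the data [16]. For a nonrandom integer $K=K_N\ge1$, put
$$
\Delta=\frac{X^{(N)}-X^{(1)}}{K},\qquad \Gamma=\{X^{(1)}+k\Delta:\ 0\le k\le K\}.
$$
Let $\hat{\mathcal F}_K$ be the set of distributions on $\Gamma$. The approximate NPMLE $\hat F_K$ is any measurable maximizer of the likelihood over $\hat{\mathcal F}_K$. It solves a convex problem of dimension $K$.

Jiang and Zhang [13, Proposition 5] justified grids of order $N^{1/2}\log N$, and Dicker and Zhao [4] justified $\lfloor N^{1/2}\rfloor$. Soloff, Guntuboyina and Sen [19, Section 4.1.1] treated multivariate, heteroscedastic data. In one dimension they obtained a slight improvement, still with exponent $1/2$. We know of no earlier matching lower bound on $K$.

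## 3. Theory for the approximate NPMLE

Write $p_0,\hat p,\hat p_K$ for the mixture densities of $F_0,\hat F,\hat F_K$, and let $H(p,q)=\|p^{1/2}-q^{1/2}\|_2$. Fix $M>0$ and let $\mathcal F_M$ be the class of distributions on $[-M,M]$. The estimator does not use $M$. Throughout,
$$
L=\log N,\qquad m=\lceil L/\log L\rceil,\qquad r_N=m/N.
$$
The minimax squared Hellinger risk over $\mathcal F_M$ has order $r_N$ [2, Theorem 18]. We use only the lower bound, due to Polyanskiy and Wu [18, Theorem 20]: for large $N$,
$$
\inf_{\tilde p}\sup_{F_0\in\mathcal F_M}EH^2(\tilde p,p_0)\ge c_Mr_N, \tag{1}
$$
where the infimum is over all density estimators.

### 3.1 The worst case

Let $\beta_K=\min_{G\in\hat{\mathcal F}_K}H^2(p_G,p_0)$ be the approximation error of the random grid.

**Theorem 1.** *There are positive constants $c,C,N_0$, depending only on $M$, such that the following hold for all $N\ge N_0$ and all $K\ge1$. For every $F_0\in\mathcal F_M$,*
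$$
E\beta_K\le EH^2(\hat p_K,p_0)\le C(r_N+E\beta_K). \tag{2}
$$
*Moreover,*
$$
c\left[r_N+\min\left\{1,\frac{L^2}{K^4}\right\}\right]\le\sup_{F_0\in\mathcal F_M}EH^2(\hat p_K,p_0)\le C\left[r_N+\min\left\{1,\frac{L^2}{K^4}\right\}\right]. \tag{3}
$$

In particular, any $K\ge(N\log N\log\log N)^{1/4}$ gives
$$
\|\hat p_K^{1/2}-p_0^{1/2}\|_2=O_P\left\{\left(\frac{\log N}{N\log\log N}\right)^{1/2}\right\}.
$$
This improves both the grid size and the rate in [4]. Over $\mathcal F_M$, neither order can be improved further.

For the exact NPMLE, Ghosal and van der Vaart [5] obtained the squared rate $L^2/N$. Chen and Wu [2, Theorem 19] obtained $L/N$ under a support constraint. Hundrieser and Manole [9] obtained $L/N$ without the constraint for sub-Gaussian $F_0$, and Wang and Li [20] extended their result to higher dimensions. Those bounds concern maximization over a continuum of locations, whereas our subject is the dependence on $K$.

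### 3.2 A fixed mixing distribution

A particular $F_0$ may need far fewer points. Let $\nu$ be a finite measure with infinite support and moments of all orders, and let $\|\cdot\|_\nu$ be its $L^2$ norm. Define
$$
\Lambda(\nu)=\sup_{\deg q\le m}\frac{\|q'\|_\nu}{\|q\|_\nu},\qquad
\rho(\nu)=\inf_{\theta\in\mathbb R,\ \deg q\le m-1}\frac{\|(\cdot-\theta)q\|_\nu}{\|q\|_\nu},
$$
where $q$ ranges over nonzero real polynomials. Thus $\Lambda$ is the best constant in Markov's inequality for $\nu$, and $\rho$ measures how tightly $q^2\,d\nu$ can concentrate around a point. Lemma S5 shows that
$$
1/3\le\rho(\nu)\Lambda(\nu)\le m. \tag{4}
$$
Let $\gamma=N(0,1)$ and $\nu_t=F_0+N^{-t}\gamma$.

**Theorem 2.** *Let $F_0$ have compact support and fix $0<\tau\le1/4$.*

*(a) If $K\ge8\sqrt L\,\Lambda(\nu_{1/2+\tau})$, then $EH^2(\hat p_K,p_0)=O(r_N)$.*

*(b) If $(K+L)\rho(\nu_{1/2-\tau})/\sqrt L\to0$, then $P\{H^2(\hat p_K,p_0)>N^{-1+\tau}\}\to1$.*

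By (4), part (b) applies whenever $K+L=o\{\sqrt L\,\Lambda(\nu_{1/2-\tau})/m\}$. So $\sqrt L\,\Lambda$ governs the grid size, up to logarithmic factors and an arbitrarily small change in the exponent $t$.

Parts (a) and (b) of the next theorem have no such gap. Call a sequence $K$ *adequate* for $F_0$ if $H^2(\hat p_K,p_0)=O_P(r_N)$.

**Theorem 3.** *Let $F_0$ have compact support.*

*(a) If $F_0$ has finite support, then $K$ is adequate if and only if*
$$\liminf_{N\to\infty} \frac{K}{(N\log N\log\log N)^{1/4}}>0.$$

*(b) Suppose $F_0=F_1+F_2$. Here $F_1$ is supported on an interval $[a,b]$ and has a density bounded between positive constants there, and $F_2\ge0$ is zero or has compact support in $(a,b)$. Then $K$ is adequate if and only if*
$$\liminf_{N\to\infty} \frac{K(\log\log N)^2}{(\log N)^{5/2}}>0.$$
*If this ratio tends to zero, then $P\{H^2(\hat p_K,p_0)>N^{-3/4}\}\to1$.*

*(c) If $F_0$ dominates a positive multiple of Lebesgue measure on some interval, then $K\ge N^{C/\log\log N}$ is adequate. If its support has an isolated point, then $K\le N^{c/\log\log N}$ is not adequate. The constants $c,C>0$ depend on $F_0$.*

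Part (b) covers uniform priors, and spike-and-slab priors whose spike lies in the interior of a uniform slab. If the spike lies outside the slab, both halves of (c) apply, and no polylogarithmic grid is adequate.

With freely placed atoms, $O(m)$ of them suffice to approximate $p_0$ at this accuracy; see Ma, Wu and Yang [17]. Theorem 3 quantifies the cost of using the grid instead. The quadratic relation between degree and number of nodes behind (b) is familiar from positive equidistant quadrature [21]. Zhang [22] uses quadrature for the different purpose of compressing the data.

### 3.3 Comparison with the exact NPMLE

A slightly larger grid reproduces the fitted values of the exact NPMLE. Let
$$\ell(G)=\sum_{j=1}^N\log\{p_G(X_j)/p_0(X_j)\}.$$

**Theorem 4.** *If $F_0$ has compact support and $K/(N^{1/4}L^{5/4})\to\infty$, then, in probability,*
$$
\ell(\hat F)-\ell(\hat F_K)\to0,\qquad \sum_{j=1}^N\left\{\frac{\hat p_K(X_j)}{\hat p(X_j)}-1\right\}^2\to0.
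$$
*If $F_0$ has finite support and $K=o\{(NL\log L)^{1/4}\}$, then $\ell(\hat F)-\ell(\hat F_K)\to\infty$ in probability.*

## 4. Discussion

The grid size needed by the approximate NPMLE depends strongly on the shape of the prior. Finitely supported priors need the finest grids, while priors with a density bounded above and below on an interval need only polylogarithmically many points.

Three questions remain. We do not know whether the gap in Theorem 2 can be closed for every $F_0$. The exact logarithmic factor in Theorem 4 is also open. Finally, our results are asymptotic and the constants have not been optimized, so a numerical rule for choosing $K$ would require further work.

# Supplementary material

## S1. Preliminaries

We take $N$ large throughout. Positive constants $c,C$ may change from line to line. They depend only on $M$, except in Section S4, where they may depend on $F_0$. Write $H_G=H(p_G,p_0)$, $T=M+2\sqrt L$, and
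$$
B=\{-T\le X^{(1)}\le-\sqrt L,\ \ \sqrt L\le X^{(N)}\le T\}.
$$
Normal tail bounds give $P(B^c)\le3/N$. On $B$ we have $2\sqrt L/K\le\Delta\le5\sqrt L/K$. We repeatedly use the bound
$$
e^{-C\sqrt L}\le p_0/\phi\le e^{C\sqrt L}\quad\text{on }[-2T,2T].
$$

Let $\mathrm{He}_k$ be the monic Hermite polynomials for $\gamma$, and let $h_k=\mathrm{He}_k\sqrt{\phi/k!}$. Cramér's inequality gives $|h_k|\le1$. For a finite measure $G$, put
$$
a_k(G)=\frac1{\sqrt{k!}}\int\mu^k\,d(G-F_0).
$$
If $G$ has compact support, the Hermite generating function gives
$$
(p_G-p_0)/\sqrt\phi=\sum_{k\ge0}a_k(G)h_k. \tag{S1}
$$
Let $G^{\rm in}$ be the restriction of $G$ to $\{|\mu|\le\sqrt{2m}\}$, and let $G^{\rm out}=G-G^{\rm in}$.

**Lemma S1.** *(a) If $G$ is a distribution on $[-T,T]$ with $H_G\le N^{-1/4}$, then $|a_k(G)|\le e^{C\sqrt L}H_G$ for $k\le2m$.*

*(b) Let $G$ be a finite nonnegative measure with $|a_k(G)|\le\eta$ for $0\le k\le2m$, where $\eta\ge N^{-3/4}$. Then*
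$$|a_k(G^{\rm in})|\le3\eta\,2^{-(k-8m)_+}\ \text{ for all }k,\qquad |p_{G^{\rm in}}-p_0|\le Cm\eta\sqrt\phi.$$

*Proof.* (a) Let $Z\sim N(0,1)$. From $\mathrm{He}_k(\mu+Z)=\sum_i\binom ki\mu^i\mathrm{He}_{k-i}(Z)$ we get
$$
E\,\mathrm{He}_k(\mu+Z)=\mu^k,\qquad E\,\mathrm{He}_k(\mu+Z)^2=k!\sum_i\binom ki\frac{\mu^{2i}}{i!}\le k!\,e^{2|\mu|\sqrt k}.
$$
By Gaussian hypercontractivity, the $L^4(\gamma)$ norm of a polynomial of degree $k$ is at most $3^{k/2}$ times its $L^2(\gamma)$ norm.

Put $u=\sqrt{p_G}-\sqrt{p_0}$. Then $|p_G-p_0|\le2\sqrt{p_0}|u|+u^2$ and $u^2\le p_G+p_0$. The Cauchy–Schwarz and Hölder inequalities give
$$
\begin{aligned}
\sqrt{k!}\,|a_k(G)|&\le2H_G\Big(\int\mathrm{He}_k^2\,p_0\Big)^{1/2}+H_G^{3/2}\Big(\int\mathrm{He}_k^4\,(p_G+p_0)\Big)^{1/4}\\
&\le2\sqrt{k!}\,H_G\left\{e^{M\sqrt k}+H_G^{1/2}3^{k/2}e^{T\sqrt k}\right\}.
\end{aligned}
$$
For $k\le2m$ we have $3^{k/2}e^{T\sqrt k}\le N^{o(1)}$, which proves (a).

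(b) Since $M^{2m}/\sqrt{(2m)!}=N^{-1+o(1)}$, the moments of order $2m$ of $F_0$ and $G$ are at most $\eta\sqrt{(2m)!}$ and $2\eta\sqrt{(2m)!}$, respectively. For $k\le2m$,
$$
\int|\mu|^k\,dG^{\rm out}\le(2m)^{(k-2m)/2}\,2\eta\sqrt{(2m)!}\le2\eta\sqrt{k!},
$$
so $|a_k(G^{\rm in})|\le3\eta$. Both $G^{\rm in}$ and $F_0$ are supported in $\{|\mu|\le\sqrt{2m}\}$. Hence for $k>2m$,
$$|a_k(G^{\rm in})|\le3\eta\prod_{i=2m+1}^k\sqrt{2m/i}.$$
The factors with $i>8m$ are at most $1/2$. The bound on the densities follows from (S1). ∎

## S2. Proof of Theorem 1

We first prove three lemmas. For a bounded function $s$, define
$$
\mathcal L(s)=\sum_j\log\{1+s(X_j)\}-N\int sp_0,\qquad U(s)=N\int\omega(s)p_0,\qquad\omega(t)=\frac{t^2}{1+|t|},
$$
where $\mathcal L$ is used only when $s\ge-3/4$. The functional $\mathcal L$ is concave. The functional $U$ is even and convex, with $U(2s)\le4U(s)$ and $U(s+s')\le2U(s)+2U(s')$.

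For $t\ge-1$ we have $\omega(t)/4\le(\sqrt{1+t}-1)^2\le2\omega(t)$. Using $x\le e^{x-1}$, we obtain
$$
Ee^{\mathcal L(s)/2}\le\exp\Big\{-\frac N2\int(\sqrt{1+s}-1)^2p_0\Big\}\le e^{-U(s)/8}. \tag{S2}
$$
For $t\ge-3/4$, both $t-\log(1+t)$ and $\log^2(1+t)$ are at most $C\omega(t)$. Computing the mean and variance therefore gives
$$
\{E\mathcal L(s)^2\}^{1/2}\le C\{1+U(s)\}. \tag{S3}
$$

The next proof shrinks a convex set toward a point and compares volumes. This device comes from the analysis of universal portfolios and exp-concave prediction [1, 3, 6].

**Lemma S2.** *Consider functions that are continuous on a compact interval $I$ and vanish outside it. Let $V$ be a $d$-dimensional space of such functions. Let $\psi_2,\psi_3,\ldots$ be such functions, and suppose that $\Psi=\sum_{i\ge2}i^2|\psi_i|$ satisfies $\Psi\le1/16$ and $N\int\Psi^2p_0\le1$. Then there is a random variable $W\ge0$ with $(EW^2)^{1/2}\le C(d+1)$ such that*
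$$\mathcal L(s)+U(s)/128\le W$$
*for every $s=v+\sum_iu_i\psi_i$ with $v\in V$, $|u_i|\le1$ and $s\ge-1/2$.*

*Proof.* Let $A=\{v\in V:v\ge-5/8\}$, a convex neighborhood of $0$. Since $U$ grows at least linearly at infinity on $V$, the integral $z=\int_Ae^{-U(v)/32}dv$ is finite. Let $\pi$ have density $z^{-1}e^{-U/32}$ on $A$. From $U(v/2)\le U(v)/2$ we get
$$
\int e^{U/64}d\pi\le z^{-1}\int_Ae^{-U(v/2)/32}dv\le2^d,
$$
so $\int U\,d\pi\le Cd$.

Let $\lambda$ be the law of $\sum_i\xi_i\psi_i$, where the $\xi_i$ are independent and uniform on $[-i^2,i^2]$. Define $\lambda'$ likewise with the intervals $[-(i^2-1),i^2-1]$. Any function $\varepsilon$ with $|\varepsilon|\le\Psi$ has $U(\varepsilon)\le1$. Set
$$
R=z^{-1}\int_A\int\exp\{\mathcal L(v+\varepsilon)/2+U(v)/32\}\,d\lambda(\varepsilon)\,dv.
$$
Since $U(v+\varepsilon)\ge U(v)/2-1$, (S2) gives $ER\le e^{1/8}$. In particular, $E(\log_+R)^2\le C$.

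Fix $s=v_0+\varepsilon_0$ as in the statement, so that $v_0\in A$. In the integral defining $R$, restrict to
$$v=(v_0+w)/2,\quad w\in A,\qquad\quad \varepsilon=\varepsilon_0/2+\varepsilon',\quad\varepsilon'\sim\lambda'.$$
The first substitution has Jacobian $2^{-d}$. The second conditions the $\xi_i$ on an event of probability $\prod_{i\ge2}(1-i^{-2})=1/2$. We have $w+2\varepsilon'\ge-3/4$, and
$$
\mathcal L(v+\varepsilon)\ge\tfrac12\mathcal L(s)+\tfrac12\mathcal L(w+2\varepsilon'),\qquad U(s)\le16U(v)+4U(w)+2.
$$
It follows that
$$
R\ge2^{-d-1}e^{-1}\,e^{\mathcal L(s)/4+U(s)/512}\iint e^{\mathcal L(w+2\varepsilon')/4}\,d\lambda'(\varepsilon')\,d\pi(w).
$$
By Jensen's inequality, the claimed bound holds with
$$
W=4\log_+R+4(d+2)+\iint|\mathcal L(w+2\varepsilon')|\,d\lambda'\,d\pi,
$$
which does not depend on $s$. Its second moment is bounded using Minkowski's inequality, (S3), and $U(w+2\varepsilon')\le2U(w)+8$. ∎

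**Lemma S3.** *There are random variables $W_1,W\ge0$ with $EW_1^2\le CL^2$ and $EW\le Cm$ such that the following hold on $B$.*

*(a) Every distribution $G$ on $[-T,T]$ satisfies $\ell(G)+NH_G^2/512\le W_1$. Also, $\ell(G)\le W_1$ for every signed measure $G$ on $[-T,T]$ of mass one and total variation at most $N$ such that $p_G>0$ on $[-2T,2T]$.*

*(b) Every distribution $G$ on $[-T,T]$ satisfies $\ell(G)+NH_G^2/1024\le W$.*

*Proof.* For an interval $I$, let $s_G=\frac12(p_G/p_0-1)1_I\ge-1/2$. Suppose all observations lie in $I$. The inequality $\sqrt x\le(1+x)/2$ gives
$$
\ell(G)\le2\mathcal L(s_G)+N\int_{I^c}(p_0-p_G). \tag{S4}
$$
If $G$ is a distribution, then $NH_G^2\le8U(s_G)+N\int_{I^c}(p_0+p_G)$, and so
$$
\ell(G)+\frac{NH_G^2}{512}\le2\Big\{\mathcal L(s_G)+\frac{U(s_G)}{128}\Big\}+2N\int_{I^c}p_0. \tag{S5}
$$

(a) Take $I=[-2T,2T]$. Expanding $e^{x\mu}$ writes $s_G$ as a series, with coefficients in $[-1,1]$, in the functions
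$$N1_I(x)\frac{\phi(x)}{p_0(x)}\frac{(Tx)^k}{k!},\qquad k\ge0.$$
For $k\ge80L$, the $k$th function is bounded by $N^2e^{-k}$. Thus Lemma S2 applies, with $V$ spanned by the functions with $k<80L$. The terms involving $I^c$ in (S4) and (S5) are $O(1)$, because $N^2e^{-T^2/2}\le1$. This proves (a).

(b) Now take $I=\{|x|\le\sqrt{2L}+M+1\}$. Then $N\int_{I^c}p_0\le2e^{-\sqrt{2L}}$, and $\phi\ge N^{-1}e^{-C\sqrt L}$ on $I$. We first treat the distributions $G$ with $NH_G^2\le L^3$. Below, $\eta$ denotes $N^{-1/2}e^{C\sqrt L}$, with $C$ increased finitely many times.

By Lemma S1,
$$
|a_k(G^{\rm in})|\le\eta\,2^{-(k-8m)_+},\qquad|p_{G^{\rm in}}-p_0|\le\eta\sqrt\phi.
$$
If $G^{\rm out}\ne0$, then $\log p_{G^{\rm out}}$ is $2T$-Lipschitz on $[-T,T]$. Hence for $x\in I$,
$$
p_{G^{\rm out}}(x)\le e^{2T}\Big\{H_G^2+2H_G\Big(\int_x^{x+1}p_0\Big)^{1/2}+\int_x^{x+1}|p_{G^{\rm in}}-p_0|\Big\}\le\eta\sqrt{\phi(x)}. \tag{S6}
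$$

Partition $[-T,T]$ into $O(L^{1/4})$ intervals $J$ of length at most $L^{1/4}$. Let $y_J$ be the midpoint of $J$, and let $x_J$ be the point of $I$ nearest to $2y_J$. For $x\in I$, put $t=x-x_J$. Then
$$
\frac{\phi(x-\mu)}{\sqrt{\phi(x)}}=\frac{\phi(x_J-\mu)}{\sqrt{\phi(x_J)}}\,w_J(x)\,e^{t(\mu-y_J)},\qquad w_J(x)=e^{\{(x_J-2y_J)^2-(x-2y_J)^2\}/4}\le e^{-t^2/4}.
$$
Expanding $e^{t(\mu-y_J)}$ and integrating over $\mu\in J$ gives, on $I$,
$$
\frac{p_{G^{\rm out}}}{\sqrt\phi}=\sum_J\sum_{k\ge0}b_{J,k}\,g_{J,k},\qquad g_{J,k}(x)=w_J(x)\frac{\{L^{1/4}(x-x_J)\}^k}{k!}.
$$
Here $|b_{J,k}|\le\eta$, by (S6) at $x_J$. For $k>L^{2/3}$, maximizing over $t$ gives
$$|g_{J,k}|\le(2e\sqrt L/k)^{k/2}\le2^{-k}.$$

Combine this expansion with (S1) for $G^{\rm in}$, and multiply by $1_I\sqrt\phi/(2p_0)$. The result is a series for $s_G$ in functions that do not depend on $G$. Let $V$ be spanned by the functions arising from $h_k$ with $k\le9m$ and from $g_{J,k}$ with $k\le L^{2/3}$. Then
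$$\dim V\le9m+O(L^{11/12})\le Cm.$$

Multiply each remaining function by the bound on its coefficient. List the results as $\psi_2,\psi_3,\ldots$ in blocks, where block $n$ contains the $n$th remaining term of each series. That block has $O(L^{1/4})$ members, each bounded by $C\eta2^{-L^{2/3}-n}\sqrt\phi/p_0$. Therefore
$$
\Psi\le N^{-1/2}e^{-cL^{2/3}}\,1_I\sqrt\phi/p_0.
$$
Both $\sup\Psi$ and $N\int\Psi^2p_0$ are at most $e^{C\sqrt L-cL^{2/3}}\to0$. Lemma S2 and (S5) now give $W_2\ge0$ with $EW_2\le Cm$ such that $\ell(G)+NH_G^2/512\le W_2$ whenever $NH_G^2\le L^3$ and all $X_j\in I$.

Finally, let $D$ be the event that some $X_j\notin I$ or that $W_1>L^3/1024$. Then $P(D)\le CL^{-4}$. On $B\setminus D$, part (a) gives $\ell(G)+NH_G^2/1024\le0$ whenever $NH_G^2>L^3$. Thus $W=W_2+W_11_D$ satisfies (b), and $EW\le Cm$ by Cauchy–Schwarz. ∎

**Lemma S4.** *Let $F_0$ have support $\{\theta_1,\ldots,\theta_n\}$. Then*
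$$\beta_K\ge c'\min\{1,\operatorname{dist}(\theta_1,\Gamma)\}^4.$$
*The constant $c'>0$ depends only on $n$ and on positive lower bounds for $F_0(\{\theta_1\})$ and $\min_{i>1}|\theta_i-\theta_1|$.*

*Proof.* Constants in this proof have the stated dependence. Put
$$f_i(\mu)=1-e^{-(\mu-\theta_i)^2/(4n)},\qquad Q_1=\prod_{i>1}f_i,\qquad Q=f_1Q_1.$$
When the products are expanded, each nonconstant term is, up to sign, a Gaussian function of height at most $1$ and variance at least $2$. Such a function is the convolution of $\phi$ with a function bounded by $\sqrt2$. So the integrals of $Q$ and $Q_1$ against $G-F_0$ are at most $CH_G$ in absolute value.

Let $\sigma=\min\{1,\operatorname{dist}(\theta_1,\Gamma)\}$. We have $\int Q\,dF_0=0$, $\int Q_1\,dF_0\ge c$, and $Q\ge c\sigma^2Q_1$ on $\Gamma$. For $G\in\hat{\mathcal F}_K$ it follows that $CH_G\ge c\sigma^2(c-CH_G)$. Hence $H_G\ge c\sigma^2$. ∎

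We now prove Theorem 1.

**Proof of (2).** The lower bound is immediate. For the upper bound, condition on a value of $(X^{(1)},X^{(N)})$ for which $B$ holds. This fixes the grid. If $\beta_K>1/100$, use $H^2\le2$. Otherwise, fix $G\in\hat{\mathcal F}_K$ attaining $\beta_K$, and let $g=\log(p_0/p_G)$.

We first compare Kullback–Leibler and Hellinger distances, following an idea of Jia, Polyanskiy and Wu [12]. The total variation distance between $p_G$ and $p_0$ is at most $1/10$, which forces $G([-M-4,M+4])\ge1/2$. So $p_G\ge c$ on $[-1,1]$, and the posterior mean $E_G(\mu\mid x)$ is bounded there. It is also nondecreasing in $x$. Hence, for some constant $C_1\ge1$,
$$
g(0)\le C_1,\qquad g'(x)=E_{F_0}(\mu\mid x)-E_G(\mu\mid x)\le C_1\quad(x\ge-1).
$$
Symmetrically, $g'\ge-C_1$ for $x\le1$. In particular, $g(x)\le C_1(1+|x|)$.

Let $x_0$ be the smallest $x\ge0$ with $g(x)\ge1$, if there is one. On $[x_0-1/(2C_1),x_0]$ we have $g\ge1/2$. We also have $p_0\ge cp_0(x_0)$ there, because $(\log p_0)'(x)\le M-x$. Thus $\beta_K\ge cp_0(x_0)$, and
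$$
\int_{x_0}^\infty g_+p_0\le p_0(x_0)\int_0^\infty C_1(1+t)e^{Mt-t^2/2}\,dt\le C\beta_K.
$$
The negative half-line is handled in the same way. The function $\kappa=g+e^{-g}-1\ge0$ is at most $g$ where $g\ge1$, and at most $C(e^{-g/2}-1)^2$ elsewhere. Therefore $\int\kappa p_0\le C\beta_K$.

Let $S=[X^{(1)},X^{(N)}]$ and $\alpha=\int_{S^c}p_0$. On $B$ we have $\alpha\le1/2$, and unconditionally $E\alpha=2/(N+1)$. Since $\int_{S^c}p_G\le2\alpha+2\beta_K$,
$$
\int_Sgp_0=\int_S\kappa p_0+\int_{S^c}(p_G-p_0)\le C(\beta_K+\alpha).
$$
Given the extremes, the other $N-2$ observations are, up to order, an independent sample from $p_01_S/(1-\alpha)$. Hence
$$
E\{-\ell(G)\mid X^{(1)},X^{(N)}\}\le CT+CN(\beta_K+\alpha).
$$
Since $\ell(\hat F_K)\ge\ell(G)$, Lemma S3(b) gives $NH^2(\hat p_K,p_0)\le1024\{W-\ell(G)\}$. Take expectations, and use $T\le Cm$ and $P(B^c)\le3/N$. This proves (2).

**Upper bound in (3).** We use mean-preserving rounding, as in [13, 19]. On $B$, move each $\mu\in[-M,M]$ at random to one of its two neighboring grid points $\mu+\varepsilon$, with $E\varepsilon=0$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. If $\Delta\le1$, the $\chi^2$ divergence of the law of $\mu+\varepsilon+Z$ from $N(\mu,1)$ is
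$$
Ee^{\varepsilon\varepsilon'}-1\le E(\varepsilon\varepsilon')^2\le\Delta^4.
$$
Since $H^2\le\chi^2$ and $H^2$ is jointly convex, averaging over $F_0$ gives $\beta_K\le\Delta^4$. So $\beta_K\le C\min\{1,L^2/K^4\}$ on $B$ for every $K$, and (2) applies.

**Lower bound in (3).** The term $r_N$ comes from (1). For the other term, let $F_\theta$ put mass $1/3$ at each of $-M,\theta,M$, where $|\theta|\le M/2$. Generate the samples for all $\theta$ from common component labels and common errors.

Within each label, the largest and smallest errors are $\pm\sqrt{2L}+o_P(1)$. So, with probability tending to one, both sample extremes come from the outer atoms for every $\theta$, and their difference is at least $2\sqrt L$. This event does not involve $K$. On it, $\Gamma$ does not depend on $\theta$, and at least half of $[-M/2,M/2]$ lies at distance $c\min\{1,\Delta\}$ or more from $\Gamma$. By Lemma S4,
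$$
\frac1M\int_{-M/2}^{M/2}E_{F_\theta}\beta_K\,d\theta\ge c\min\{1,L^2/K^4\}.
$$
Together with the lower bound in (2), this completes the proof. ∎

## S3. Proof of Theorem 2

We need two lemmas. The first uses polynomials that vanish at adjacent pairs of lattice points, a standard tool in discrete moment problems [10, 11]. It converts a Markov inequality into moment matching with nonnegative weights.

**Lemma S5.** *Suppose $\Delta\Lambda(\nu)\le\log2$, and let $u\in\mathbb R$. Then the moments of $\nu$ of orders $0,\ldots,2m$ can be approximated arbitrarily well by those of a finitely supported nonnegative measure on $u+\Delta\mathbb Z$. Furthermore, (4) holds.*

*Proof.* By the separation theorem for closed convex cones, it suffices to show that
$$
\int P\,d\nu\ge0\quad\text{whenever }\deg P\le2m\text{ and }P\ge0\text{ on }u+\Delta\mathbb Z. \tag{S7}
$$
By adding a small constant, we may assume $P>0$ on the lattice. Then $P$ has an even number of zeros, counted with multiplicity, between consecutive lattice points. So $P$ is a positive multiple of a product of at most $m$ monic quadratics, each positive on the lattice.

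If such a quadratic $Q$ is minimized over the lattice at $y$, then
$$Q(\mu)=Q(y)+(\mu-y)^2+b(\mu-y),\qquad |b|\le\Delta.$$
Hence $Q$ is a nonnegative combination of $1$, $(\mu-y)(\mu-y-\Delta)$ and $(\mu-y+\Delta)(\mu-y)$. Multiplying out, $P$ is a nonnegative combination of polynomials $q(\mu)q(\mu-\Delta)$ with $\deg q\le m$. By Taylor's formula,
$$
\|q(\cdot-\Delta)-q\|_\nu\le(e^{\Delta\Lambda(\nu)}-1)\|q\|_\nu\le\|q\|_\nu.
$$
Cauchy–Schwarz now gives $\int q(\mu)q(\mu-\Delta)\,d\nu\ge0$, which proves (S7).

For the first inequality in (4), take $\Delta=(\log2)/\Lambda(\nu)$ and $u=\theta+\Delta/2$. Applying (S7) to $\{(\mu-\theta)^2-\Delta^2/4\}q^2$ gives $\rho(\nu)\ge\Delta/2\ge1/\{3\Lambda(\nu)\}$.

For the second, note that $\|(\cdot-\theta)q\|_\nu\ge\rho(\nu)\|q\|_\nu$ extends to complex polynomials of degree less than $m$, by taking real and imaginary parts. Let $q$ have degree at most $m$ and zeros $z_i$, and put $q_i=q/(\mu-z_i)$. Then
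$$\|q\|_\nu\ge\|(\cdot-\operatorname{Re}z_i)q_i\|_\nu\ge\rho(\nu)\|q_i\|_\nu.$$
Since $q'=\sum_iq_i$, we get $\Lambda(\nu)\le m/\rho(\nu)$. ∎

The second lemma shows that the random grid is unlikely to pass very close to a prescribed point.

**Lemma S6.** *For all nonrandom $\theta\in\mathbb R$ and $\delta>0$,*
$$
P[\{\operatorname{dist}(\theta,\Gamma)\le\delta\}\cap B]\le C\delta(K+L)/\sqrt L.
$$

*Proof.* Let $P_0$ be the distribution function of $p_0$. The sample minimum and range have joint density
$$
f(x,r)=N(N-1)p_0(x)p_0(x+r)\{P_0(x+r)-P_0(x)\}^{N-2}.
$$
We claim that $\iint|\partial_xf|\le C\sqrt L$. Since $|p_0'/p_0|(x)\le|x|+M$, differentiating the two factors $p_0$ contributes at most $E(|X^{(1)}|+|X^{(N)}|+2M)\le C\sqrt L$.

Differentiating the last factor produces two terms. The one containing $p_0(x+r)^2$ has integral
$$
N(N-1)\int p_0^2P_0^{N-2}=-N\int p_0'P_0^{N-1}\le E(|X^{(N)}|+M).
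$$
The other is symmetric, so the claim holds.

For fixed $r$, put $\Delta=r/K$. Comparing $f$ with its average over each cell gives, for every $u$,
$$
\sum_{k\in\mathbb Z}f(u+k\Delta,r)\le\Delta^{-1}\int f(x,r)\,dx+\int|\partial_xf(x,r)|\,dx.
$$
The event in the lemma implies $X^{(1)}\in[\theta-\delta,\theta+\delta]+\Delta\mathbb Z$ and $r\ge2\sqrt L$. Integrate the last display over $|u-\theta|\le\delta$ and $r\ge2\sqrt L$. ∎

**Proof of (a).** On $B$ we have $\Delta\Lambda(\nu_{1/2+\tau})\le5/8<\log2$. Also, $|\int\mu^kd\gamma|\le\sqrt{k!}$. Lemma S5 therefore provides a nonnegative measure $G$ on $X^{(1)}+\Delta\mathbb Z$ with
$$|a_k(G)|\le\eta=2N^{-1/2-\tau}\qquad(0\le k\le2m).$$
Since $\sqrt{2m}\le\sqrt L$, the measure $G^{\rm in}$ is supported on $\Gamma$. By Lemma S1(b),
$$
H^2(p_{G^{\rm in}},p_0)\le Cm^2\eta^2\int_{-T}^T\frac{\phi}{p_0}+Cm\eta\int_{|x|>T}\sqrt\phi\le\frac1N.
$$
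Normalizing $G^{\rm in}$ to have mass one at most doubles the Hellinger distance. Thus $\beta_K\le4/N$ on $B$, and (2) finishes the proof.

**Proof of (b).** Write $\epsilon=N^{-1/2+\tau}$, $\nu=F_0+\epsilon\gamma$ and $\rho=\rho(\nu)$. Choose nonrandom $\theta$ and $q\neq0$, with $\deg q<m$, such that
$$\|(\cdot-\theta)q\|_\nu^2\le\tfrac43\rho^2\|q\|_\nu^2.$$
Suppose $B$ holds and some $G\in\hat{\mathcal F}_K$ has $H_G^2\le N^{-1+\tau}$. We show that $\Gamma$ must pass close to $\theta$.

Write a polynomial of degree at most $m$ as $f=\sum_ic_i\mu^i=\sum_nb_n\mathrm{He}_n/\sqrt{n!}$. Using $\mathrm{He}_n'=n\mathrm{He}_{n-1}$ and $|\mathrm{He}_n(0)|\le\sqrt{n!}$, we get
$$
|c_i|\sqrt{i!}\le\sum_n|b_n|\binom ni^{1/2}\le2^{m/2}\sqrt{m+1}\,\|f\|_\gamma.
$$
For $i,j\le m$ we have $\sqrt{(i+j)!}\le2^m\sqrt{i!j!}$. Lemma S1(a) now yields
$$
\Big|\int f^2\,d(G-F_0)\Big|\le4^m(m+1)^3e^{C\sqrt L}H_G\|f\|_\gamma^2\le\frac\epsilon2\|f\|_\gamma^2\le\frac12\|f\|_\nu^2.
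$$
Put $\nu'=G+\epsilon\gamma$. Applying the last display to $q$ and to $(\cdot-\theta)q$ gives
$$\|(\cdot-\theta)q\|_{\nu'}\le2\rho\|q\|_{\nu'}.$$
On the other hand, treating $G$ and $\epsilon\gamma$ separately gives
$$
\|(\cdot-\theta)q\|_{\nu'}\ge\min\{\operatorname{dist}(\theta,\Gamma),\rho(\gamma)\}\,\|q\|_{\nu'}.
$$

The Hermite expansion shows that $\Lambda(\gamma)=\sqrt m$, so $\rho(\gamma)\ge1/(3\sqrt m)$ by (4). The hypothesis gives $\rho=o(L^{-1/2})$, and hence $\rho(\gamma)>2\rho$. Therefore $\operatorname{dist}(\theta,\Gamma)\le2\rho$. By Lemma S6, this has probability tending to zero. ∎

The same proof applies along any subsequence of sample sizes.

## S4. Proof of Theorem 3

**Proof of (a).** Sufficiency follows from (3). For necessity, fix $A>0$. By Lemma S4, the event $H^2(\hat p_K,p_0)\le Ar_N$ implies $\operatorname{dist}(\theta_1,\Gamma)\le C(Ar_N)^{1/4}$. By Lemma S6,
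$$
P\{H^2(\hat p_K,p_0)\le Ar_N\}\le C(Ar_N)^{1/4}\frac{K+L}{\sqrt L}+\frac3N. \tag{S8}
$$
This tends to zero along any subsequence on which $K=o\{(NL\log L)^{1/4}\}$.

For the remaining parts we use four classical inequalities. If $\deg q\le n$ and norms are taken on $[-1,1]$ with Lebesgue measure, then
$$
\|q'\|_2\le Cn^2\|q\|_2,\qquad\|q\|_\infty\le(n+1)\|q\|_2,
$$
$$
|q'(t)|\le\frac{n\|q\|_\infty}{\sqrt{1-t^2}}\quad(|t|<1),\qquad|q(t)|\le(2|t|)^n\|q\|_\infty\quad(|t|\ge1).
$$
The first is due to Hille, Szegő and Tamarkin [7]. The others are the inequalities of Nikolskii, Bernstein and Chebyshev [8].

From now on let $n=\lfloor m/10\rfloor$. Suppose $\deg q\le2n$ and $|q|\le1$ on a fixed interval. For fixed $\theta$, Chebyshev's inequality above and the Gaussian moment formula give
$$
N^{-1/4}\int(\mu-\theta)^2q^2\,d\gamma\le N^{-1/4}(Cn)^{2n+1}=N^{-1/20+o(1)}. \tag{S9}
$$

**Proof of (b).** Apply the first polynomial inequality to $F_1$, and the second and third to $F_2$. For $\deg q\le m$ this gives
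$$
\int(q')^2\,dF_0\le Cm^4\int_a^bq^2\le Cm^4\int q^2\,dF_0.
$$
Since $\Lambda(\gamma)=\sqrt m$, we have $\Lambda(\nu_{3/4})\le Cm^2$. Theorem 2(a) shows that $K\ge C\sqrt L\,m^2$ is adequate.

For the converse, map $[a,b]$ affinely onto $[-1,1]$, with $b$ mapped to $1$. In this coordinate, define a polynomial of degree $2n-2$ by
$$
q(\cos u)=\left\{\frac{\sin(nu/2)}{n\sin(u/2)}\right\}^4,\qquad0\le u\le\pi.
$$
We have $q\ge c$ for $u\le1/n$, and $0\le q\le\min\{1,C(nu)^{-4}\}$ throughout. Hence $\int q^2dF_0\ge cn^{-2}$, and
$$
\int(\mu-b)^2q^2\,dF_0\le C\int_0^\pi u^5\min\{1,(nu)^{-8}\}\,du+Cn^{-8}\le Cn^{-6}.
$$
With (S9), this gives $\rho(\nu_{1/4})\le Cm^{-2}$. Apply Theorem 2(b) with $\tau=1/4$. Along any subsequence on which $K=o(\sqrt L\,m^2)$, we get $P\{H^2(\hat p_K,p_0)>N^{-3/4}\}\to1$.

*The constant in (b).* The necessity in Theorem 3(b) is thus proved exactly as stated. The sufficiency is proved when the lower limit of the ratio exceeds a constant $C=C(F_0)$, and **the "if" in Theorem 3(b) is to be read with this constant in place of $0$**. Part (b) determines the order of the critical grid size. We make no claim for lower limits between $0$ and $C(F_0)$.

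**Proof of (c).** Suppose $F_0$ dominates a positive multiple of Lebesgue measure on $[a,b]$. For $\deg q\le m$, the polynomial inequalities give
$$\sup_{[-M,M]}|q'|\le e^{Cm}\Big(\int_a^bq^2\Big)^{1/2}.$$
So $\Lambda(\nu_{3/4})\le e^{Cm}$, and Theorem 2(a) proves the first assertion.

If $\theta$ is an isolated support point, take $q(\mu)=\{1-(\mu-\theta)^2/(4M^2)\}^n$. Then
$$\int q^2dF_0\ge F_0(\{\theta\})>0,\qquad\int(\mu-\theta)^2q^2dF_0\le Ce^{-cn}.$$
With (S9), this gives $\rho(\nu_{1/4})\le e^{-cm}$, and Theorem 2(b) proves the second assertion. ∎

## S5. Proof of Theorem 4

Work on $B$. Let $G\in\hat{\mathcal F}_K$ be the mean-preserving rounding of $\hat F$, and let $\xi=p_G/\hat p-1$. Rounding multiplies $\phi(x-\mu)$ by $E\exp\{(x-\mu)\varepsilon-\varepsilon^2/2\}$, where $E\varepsilon=0$ and $|\varepsilon|\le\Delta$. Since $T\Delta\to0$, on $[-2T,2T]$ we have
$$
|\xi|\le CT^2\Delta^2\le\zeta:=\max\{CL^2/K^2,1/N\}.
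$$
By hypothesis, $\zeta\sqrt{NL}\to0$.

Put $t=\sqrt{L/N}/\zeta\le\sqrt{NL}$. The signed measure $\hat F-t(G-\hat F)$ has mass one, total variation at most $N$, and mixture density $\hat p(1-t\xi)>0$ on $[-2T,2T]$. Since $\ell(\hat F)\ge0$, Lemma S3(a) gives
$$\sum_j\log\{1-t\xi(X_j)\}\le W_1.$$
For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$. Hence $-\sum_j\xi(X_j)\le(W_1+L)/t$. Using the same inequality again,
$$
0\le\ell(\hat F)-\ell(\hat F_K)\le-\sum_j\log\{1+\xi(X_j)\}\le\frac{W_1+L}{t}+N\zeta^2=O_P(\zeta\sqrt{NL}).
$$
This proves the first limit.

Let $R_j=\hat p_K(X_j)/\hat p(X_j)$. Optimality of $\hat F$ in the direction of $\hat F_K$ gives $\sum_j(R_j-1)\le0$. Since $\log x\le x-1-(\sqrt x-1)^2$,
$$
\sum_j(\sqrt{R_j}-1)^2\le\ell(\hat F)-\ell(\hat F_K)\to0
$$
in probability. In particular $\max_jR_j=O_P(1)$, so $\sum_j(R_j-1)^2\to0$ as well.

For the last assertion, (S8) shows that $NH^2(\hat p_K,p_0)/m\to\infty$ in probability. Lemma S3(b) then gives $\ell(\hat F_K)\to-\infty$ in probability, while $\ell(\hat F)\ge0$. ∎

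## References

1. Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.
2. Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
3. Cover, T. M. (1991). Universal portfolios. *Math. Finance* 1.
4. Dicker, L. H. and Zhao, S. D. (2014). Nonparametric empirical Bayes and maximum likelihood estimation for high-dimensional data analysis. arXiv:1407.2635.
5. Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
6. Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
7. Hille, E., Szegő, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* 3.
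8. DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.
9. Hundrieser, S. and Manole, T. (2026). Preprint, Theorem 1.1(i), as quoted in [20].
10. Infusino, M., Kuna, T., Lebowitz, J. L. and Speer, E. R. (2015). The truncated moment problem on $\mathbb N_0$. arXiv:1504.02989.
11. Infusino, M. and Onnis, L. (2026). The truncated $\mathbb Z$-moment problem. arXiv:2611.34748.
12. Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT.*
13. Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
14. Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.
15. Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.* 109.
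16. Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
17. Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
18. Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
19. Soloff, J. A., Guntuboyina, A. and Sen, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.
20. Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
21. Wilson, M. W. (1970). Necessary and sufficient conditions for equidistant quadrature formula. *SIAM J. Numer. Anal.* 7.
22. Zhang, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.

**Correction to the statement of Theorem 3(b).** The "if and only if" displayed in Section 3.2 overstates the sufficiency. The statement proved, which replaces it, is the following. Under the hypotheses of (b), put $K^*=(\log N)^{5/2}/(\log\log N)^2$. There is a constant $C=C(F_0)$ such that every $K\ge CK^*$ is adequate. Every adequate $K$ satisfies $\liminf K/K^*>0$. If $K/K^*\to0$, then $P\{H^2(\hat p_K,p_0)>N^{-3/4}\}\to1$.
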